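# Regional Multi-Armed Bandits with Changing Arm Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the regional bandit model of Wang, Zhou and Shen, in which $M$ groups of at most $K$ arms have mean rewards that are known monotone functions of one unknown parameter per group. We let the set of available arms change over time. Up to logarithmic factors, this costs nothing in the *global* setting ($M=1$) or in the *non-informative* setting ($K=1$). We show that it has a polynomial cost in between. We construct a regional bandit on which every policy has worst-case regret $\Omega(M\sqrt T)$, whereas i.i.d. arm sets always permit $\tilde O(\sqrt{MT})$. More generally, with $S$ different arm sets the minimax regret is
$$\tilde\Theta\left(\sqrt{MT\,\min\{S,\;M,\;K,\;(T/M)^{1-2\xi_*}\}}\right),$$
where $\xi_*$ is an explicit function of the two Hölder exponents. One policy, W-UCB, attains this rate without knowing $S$. We also prove matching parameter-dependent bounds, and determine the optimal exponent of the regret per unit time when the parameters drift.

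## 1 Introduction

In a multi-armed bandit (MAB) problem, a player repeatedly selects an arm and observes its random reward. The cost of learning depends on how much one arm reveals about the others. In a non-informative bandit it reveals nothing, and in a global bandit [2] all arms depend on one unknown number. Wang, Zhou and Shen [1] connected these settings through *regional bandits*, which have one parameter for each of $M$ groups. Their UCB-g policy treats the groups as the arms of an ordinary bandit and acts greedily within each group. They give a worst-case regret bound of order $T^{1-\xi}$, up to logarithms, where $\xi<1/2$ depends on the Hölder exponents of the reward functions.

The applications proposed in [1] are pricing in several markets and the choice of a drug and its dosage. In both, the available actions tend to change: price lists are revised, markets close, and doses enter and leave a trial. The model appears well suited to such changes, because knowledge of a parameter should carry over to every new arm of its group. One might therefore expect that a group still needs to be explored only once.

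This expectation is false. A disappointing arm may show only that its group's parameter lies below some threshold. If all arms are then replaced by arms with slightly lower thresholds, every group must be tested again. A success would carry over, but withdrawing the one successful group removes that advantage. Each change of the arm set can thus cost as much as redrawing all the parameters, and this can happen about $M/2$ times.

Our contributions are as follows.

1. We prove a worst-case lower bound for changing arm sets. With $N$ arms in $M$ equal groups and a long horizon, it is $\Omega(\sqrt{T\min\{M^2,N\}})$. Once there are $\sqrt N$ groups, no policy improves by more than logarithmic factors, in the worst case, on ignoring the groups.
2. We propose the W-UCB policy, which matches the lower bound up to $O(\log^2T)$, simultaneously in $M$, $K$, $S$ and $T$.
3. We determine the optimal coefficient of $\log T$, up to constants, in terms of the smallest gap.
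4. For parameters drifting at speed $1/\tau$, we show that the exponent of $\tau$ in [1] can be multiplied by exactly $1/(2\xi)$, whether or not the arm set changes.

## 2 Related Literature

### 2.1 Global and Regional Bandits

Global bandits were studied with linear rewards in [3] and with Hölder rewards in [2]. The latter also obtains $\tilde O(\sqrt T)$ regret by falling back on UCB1. Singh et al. [4] allow vector parameters in each group, provided that the arms of a group have comparable Kullback–Leibler divergences. Like [1], these works keep the arm set fixed.

### 2.2 Changing Arm Sets

For independent stochastic arms, UCB tolerates arbitrary availability [5]. Changing action sets in linear bandits are studied in [10, 11].

Our problem is also a realizable contextual bandit. With $A$ actions and a finite model class $\mathcal F$, the general rate is $\sqrt{AT\log|\mathcal F|}$ up to logarithms [6, 7]. Its lower bound hides a separate good action in each context. We realize that pattern with only one monotone scalar parameter per group. Our upper bound shows that this cannot be done with i.i.d. contexts.

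The closest work is that of Foster et al. [8]. They show that *gap-dependent* regret is governed by the star number for stochastic contexts and by the eluder dimension for adversarial ones. Our parameter-dependent lower bound applies their idea under Hölder constraints. Our main lower bound separates the two kinds of context in *minimax* regret, and this separation arises only when groups compete. The asymmetry between successes and failures also appears in apple tasting [9].

Our upper bounds use least-squares confidence sets and width counting [12], the coverability argument of [13], and inverse-gap weighting [14, 7].

### 2.3 Non-stationary Bandits

For independent arms with drifting means, the optimal rates are known and grow polynomially with the number of arms [16, 17, 18]. Our lower bound for drift adapts the usual block construction. The new part is an upper bound that is free of the group sizes.

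## 3 Problem Formulation

There are $M$ groups, each with at most $K$ arms. Group $m$ has an unknown parameter $\theta_m\in[0,1]$. Each arm $a=[m,k]$ has a known reward function $\mu_a:[0,1]\to[0,1]$, and we write $\mu(a)=\mu_a(\theta_m)$. The collection of reward functions is called the *machine*. We use the regularity conditions of [1], with common constants.

**Assumption 1.** *For constants $\gamma_1>1\ge\gamma_2>0$ and $D_1,D_2>0$, every arm $a$ and all $\vartheta,\vartheta'\in[0,1]$ satisfy*
$$D_1|\vartheta-\vartheta'|^{\gamma_1}\le|\mu_a(\vartheta)-\mu_a(\vartheta')|\le D_2|\vartheta-\vartheta'|^{\gamma_2}.$$

For the lower bounds we leave room between the two inequalities by assuming $D_1\le1/4$ and $D_2\ge1+\gamma_1D_1$. The constants of the basic experiment in [1] satisfy this. The letters $c$ and $C$ denote positive constants that depend only on $D_1,D_2,\gamma_1,\gamma_2$. Define
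$$\xi=\frac{\gamma_2}{2\gamma_1},\qquad \xi_*=\xi\cdot\frac{2\gamma_1+1}{2\gamma_2+1}.$$
Then $\xi<\xi_*<1/2$, and
$$\frac1{\xi_*}-2=\frac{2(\gamma_1-\gamma_2)}{\gamma_2(2\gamma_1+1)}=\frac1{\gamma_2}-\frac1{2\gamma_1\xi_*}.\tag{1}$$

In round $t$ the player sees a nonempty set $A_t$ of available arms, called the *menu*. It selects $a_t\in A_t$ and receives a reward $X_t\in[0,1]$ with conditional mean $\mu(a_t)$. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{a\in A_t}\mu(a)-\mu(a_t)\Big).$$
Except in Section 6, the horizon $T\ge\max\{M,2\}$ is known.

An *environment* specifies the parameters, the reward distributions and the rule that generates the menus. Following the smoothed-adversary model [15], we call it **$S$-regular** if there is a fixed distribution $P$ on menus such that, for all $t$ and $A$,
$$\Pr(A_t=A\mid\text{history before round }t)\le S\,P(A).$$
The player knows neither $S$ nor $P$. Fixed and i.i.d. menus are $1$-regular, and any use of $S$ fixed menus is $S$-regular. We write $S=\infty$ for no restriction. The minimax regret is
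$$R^*(M,K,S,T)=\sup_{\text{machine}}\ \inf_{\text{policy}}\ \sup_{S\text{-regular environment}}R(T).$$

Each reward function is continuous and injective, hence monotone. We split each group into two *sides*, consisting of its increasing arms and its decreasing arms.

**Proposition 2.** *For every menu $A$ and level $v$ there is a set $W(A,v)\subseteq A$ of at most $2M$ witnesses, independent of the parameters, with the following property. Every $a\in A$ has a witness $a'$ in its group such that, for all $\vartheta$,*
$$\mu_a(\vartheta)\ge v\ \Longrightarrow\ \mu_{a'}(\vartheta)\ge v.$$

*Proof.* Within one side, the sets $\{\vartheta:\mu_a(\vartheta)\ge v\}$ are nested. From each side that meets $A$, take an available arm whose set is largest, breaking ties by a fixed rule. ∎

## 4 Algorithm and Regret Analysis

### 4.1 The W-UCB Policy

Let $\mathcal G\subset[0,1]$ be a grid of $\lceil(D_2T)^{1/\gamma_2}\rceil$ points such that rounding to $\mathcal G$ changes every reward function by at most $1/T$. Put
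$$\Lambda=3+\log(2MT|\mathcal G|)\le C\log T.$$
Let $\ell_{m,t}(\vartheta)$ be the sum of $(X_s-\mu_{a_s}(\vartheta))^2$ over the rounds $s<t$ in which group $m$ was played. Starting from $\mathcal C_{m,1}=[0,1]$, define
$$\mathcal C_{m,t}=\Big\{\vartheta\in\mathcal C_{m,t-1}:\ \ell_{m,t}(\vartheta)\le\min_{\mathcal C_{m,t-1}}\ell_{m,t}+\Lambda\Big\}.$$
These sets are nonempty, compact and nested. For an arm $a$ of group $m$, let $u_t(a)$ and $l_t(a)$ be the maximum and minimum of $\mu_a$ on $\mathcal C_{m,t}$. Its *width* is $w_t(a)=u_t(a)-l_t(a)$.

The policy rounds the largest upper bound down to a dyadic level and tests a random witness for that level. Rounding ensures that each menu uses few levels over the whole horizon. The policy also keeps an observable bound $G$ on its regret, and changes its behavior when $G$ exceeds a budget.

> **Algorithm 1: The W-UCB policy with budget $B$**
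>
> Initialize $G=0$. In each round that starts with $G\le B$:
>
> 1. Compute $U=\max_{a\in A_t}u_t(a)$ and $L=\max_{a\in A_t}l_t(a)$.
> 2. If $U-L\le1/T$, play an available arm attaining $L$.
> 3. Otherwise, *probe*. Let $\sigma$ be the power of two with $2\sigma<U-L\le4\sigma$, and let $v=\sigma\lfloor U/\sigma\rfloor$. Play a uniformly random arm of $\{a\in W(A_t,v):u_t(a)\ge v\}$.
> 4. Add $U-l_t(a_t)$ to $G$ and update the confidence sets.
>
> Once $G>B$, use the fallback rule in all remaining rounds.

The set in step 3 is nonempty by Proposition 2, since $v\le U$.

The *fallback rule* discards the earlier data. In each group, it weights the points of $\mathcal G$ proportionally to $e^{-\ell/2}$, where $\ell$ is their squared loss on that group since the switch. Let $\hat\mu(a)$ be the weighted average of $\mu_a$, and let $\hat V=\max_{a\in A_t}\hat\mu(a)$.

For every $i\ge0$ with $\epsilon_i:=2^{i+2}M/\sqrt T\le1$, the rule adds probability
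$$\frac1{\sqrt T\,(\hat V+\epsilon_i-\hat\mu(a))}\tag{2}$$
to each $a\in W(A_t,\hat V+\epsilon_i)$. These amounts total at most $\sum_i2M/(\sqrt T\epsilon_i)\le1$. The remaining probability goes to an available arm attaining $\hat V$.

### 4.2 Regret Analysis

Call an environment *$\Delta$-separated* if, in every round, each available arm is either optimal or worse than the best available arm by at least $\Delta$. We begin with the parameter-dependent bound.

**Theorem 3.** *Under Assumption 1, let $0<\Delta\le1$. In every $\Delta$-separated environment, W-UCB with $B=\infty$ satisfies*
$$R(T)\le CM\min\{K/\Delta,\ \Delta^{1-1/\xi_*}\}\log T.$$

For comparison, the coefficient of $\log T$ in [1, Theorem 4] is of order $MK\Delta^{-1/\xi}$ when the group gaps equal $\Delta$ and the menu is fixed.

The worst-case bound is expressed through
$$\rho=\min\{S,\ M,\ K,\ (T/M)^{1-2\xi_*}\}.$$

**Theorem 4.** *Under Assumption 1, in every $S$-regular environment, W-UCB with $B=M\sqrt T\Lambda$ satisfies*
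$$R(T)\le C\sqrt{MT\rho}\,\log^2T.$$

Both theorems are proved in Appendix A. Three cases have $\rho=1$.

**Corollary 5.**

1. *With $M=1$, the regret is $\tilde O(\sqrt T)$ for arbitrary menus.*
2. *With $K=1$, the regret is $\tilde O(\sqrt{MT})$ for arbitrary menus.*
3. *With i.i.d. menus, the regret is $\tilde O(\sqrt{MT})$ for all $M$ and $K$.*

## 5 Lower Bounds

Corollary 5 suggests that $\sqrt{MT}$ might be achievable in general. Our main result shows that the whole factor $\sqrt\rho$ is necessary.

**Theorem 6.** *For $2\le M\le T$, $K\ge1$ and $1\le S\le\infty$,*
$$R^*(M,K,S,T)\ge c\sqrt{MT\rho}.$$
*The bound holds with Bernoulli rewards and at most $S$ distinct menus. The menu sequence is fixed before play, and each menu contains at most one arm from each group. For given $M$, $K$ and $S$, one machine works for all sufficiently large $T$.*

**Corollary 7.** *Let $N=MK$, $M\ge2$ and $T\ge M^{1+1/(1-2\xi_*)}$. The minimax regret is $\tilde\Theta(\sqrt{MT})$ for i.i.d. menus and $\tilde\Theta(\sqrt{T\min\{M^2,N\}})$ for arbitrary menus.*

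For fixed $N$, the ratio of these two rates is $1$ at both ends of the informativeness spectrum. It peaks at $N^{1/4}$ when $M=\sqrt N$.

The parameter-dependent bound is also tight.

**Theorem 8.** *Let $M\ge2$, $K\ge1$ and $0<\Delta\le c$. There is a machine with the following property for all sufficiently large $T$. Every policy whose worst-case regret on this machine is at most $T^{3/4}$ satisfies*
$$R(T)\ge cM\min\{K/\Delta,\ \Delta^{1-1/\xi_*}\}\log T$$
*in some $\Delta$-separated environment.*

Both proofs use the following construction. Assumption 1 forces every arm to reveal something about its parameter. The numbers $b_j$ below measure this leakage, and controlling it produces the exponent $\xi_*$. Put $c_0=(1-2^{-\gamma_2})/4$.

**Lemma 9.** *For every integer $J\ge1$ there are functions $f_1,\dots,f_J:[0,1]\to[1/4,3/4]$ that satisfy Assumption 1 and have the following property. Whenever $0<\epsilon\le1$ and $J\le\epsilon^{2-1/\xi_*}$, there are points $\vartheta_0,\dots,\vartheta_J$ and a number $p$ such that*
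$$f_k(\vartheta_0)=p,\qquad f_k(\vartheta_j)=p+b_j+\delta\,\mathbf 1\{k\ge j\}\qquad(1\le j,k\le J),$$
*where*
$$c_0\epsilon/4\le\delta\le\epsilon/4,\qquad 0\le b_J\le\dots\le b_1\le\epsilon/(4\sqrt J).$$

*Proof.* Let $h_i=2^{-i}/J$ and $\phi(x)=\min\{1,\max\{0,x\}\}$. Define
$$f_k(\vartheta)=\frac14+D_1\vartheta^{\gamma_1}+c_0\sum_{i\ge1}h_i^{\gamma_2}\,\phi\Big(\frac{\vartheta}{h_i}-2J+k\Big).$$
The $i$th summand is a ramp of width $h_i$ inside $[2^{-i},2^{1-i}]$. The ramp heights total at most $1/4$, so the range is as claimed.

Consider an interval of length $x$. The power term increases on it by between $D_1x^{\gamma_1}$ and $\gamma_1D_1x$. Ramps contained in the interval have $h_i\le x$ and together contribute at most $x^{\gamma_2}/4$. At most two other ramps contribute, each at most $c_0x^{\gamma_2}$. Assumption 1 follows.

By (1), $J\le\epsilon^{-1/\gamma_2}$. Hence some $h=h_i$ lies in $(\epsilon^{1/\gamma_2}/4,\ \epsilon^{1/\gamma_2}/2]$. Set
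$$\vartheta_0=Jh,\qquad\vartheta_j=(2J-j+1)h\quad(j\ge1),\qquad\delta=c_0h^{\gamma_2}.$$
On $[Jh,2Jh]$, all finer ramps are complete and no coarser ramp has started. The stated identities therefore hold with $b_j=D_1(\vartheta_j^{\gamma_1}-\vartheta_0^{\gamma_1})$. Finally, (1) gives $J^{\gamma_1+1/2}\le\epsilon^{1-\gamma_1/\gamma_2}$, so
$$b_1\le\tfrac14(J\epsilon^{1/\gamma_2})^{\gamma_1}\le\epsilon/(4\sqrt J).\qquad∎$$

For Bernoulli distributions with means $x,y\in[1/4,3/4]$, we have $\mathrm{KL}(x,y)\le\frac{16}3(x-y)^2$. Consequently,
$$\mathrm{KL}\big(f_k(\vartheta_0),f_k(\vartheta_j)\big)\le\begin{cases}\epsilon^2/(3J),&k<j,\\ 4\epsilon^2/3,&k=j.\end{cases}\tag{3}$$
We also use the standard averaging argument of [20].

**Lemma 10.** *Let $\mathbb P_0,\dots,\mathbb P_r$ be probability measures, with $r\ge2$. Let $N_1,\dots,N_r$ be nonnegative random variables with sum at most $n$. If $\frac1r\sum_{i=1}^r\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le1/8$, then $\frac1r\sum_{i=1}^r\mathbb E_i[n-N_i]\ge n/4$.*

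*Proof.* Pinsker's inequality gives $\mathbb E_iN_i\le\mathbb E_0N_i+n\sqrt{\mathrm{KL}(\mathbb P_0,\mathbb P_i)/2}$. By Jensen's inequality, the average of the right side is at most $n/r+n/4\le3n/4$. ∎

**Proof of Theorem 6.** Let
$$J=\lceil\rho/2\rceil\le\rho,\qquad n=\lfloor T/J\rfloor,\qquad\epsilon=\tfrac16\sqrt{MJ/T}.$$
Since $J\le(T/M)^{1-2\xi_*}$, we have $\epsilon\le\frac16(M/T)^{\xi_*}$. Thus $\epsilon^{-1/\xi_*}\ge36T/M=J/\epsilon^2$, and Lemma 9 applies. Give every group the arms $f_1,\dots,f_J$, with Bernoulli rewards. This machine depends only on $M$ and $J$.

Draw distinct groups $m_1,\dots,m_J$ uniformly at random. Set $\theta_{m_j}=\vartheta_j$, and give all other groups the parameter $\vartheta_0$. Divide time into $J$ phases of length $n$. In phase $j$, offer arm $j$ of every group except $m_1,\dots,m_{j-1}$. Leftover rounds use the last menu. There are $J\le S$ menus. In phase $j$, the arm $[m_j,j]$ is better than every other available arm by at least $\delta$.

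Fix $j$ and condition on all $m_i$ with $i\ne j$. Then $m_j$ is uniform over $r=M-J+1\ge\max\{2,M/2\}$ candidates, and the menus through phase $j$ do not depend on it. Let $\mathbb P_m$ be the law of the history through phase $j$ when $m_j=m$. Let $\mathbb P_0$ be the law under the same menus when all $r$ candidates have parameter $\vartheta_0$.

Write $N_{m,k}$ for the number of plays of group $m$ in phase $k$. The chain rule and (3) give
$$\mathrm{KL}(\mathbb P_0,\mathbb P_m)\le\frac{4\epsilon^2}3\,\mathbb E_0N_{m,j}+\frac{\epsilon^2}{3J}\sum_{k<j}\mathbb E_0N_{m,k}.\tag{4}$$
The average of (4) over the candidates is at most
$$\frac{5\epsilon^2n}{3r}\le\frac{10\epsilon^2n}{3M}\le\frac{10}{108}<\frac18.$$
By Lemma 10, the regret in phase $j$ is at least $\delta n/4$ on average over $m_1,\dots,m_J$. Summing over the phases shows that some fixed choice of these groups gives
$$R(T)\ge J\delta n/4\ge\delta T/8\ge c\sqrt{MT\rho}.\qquad∎$$

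**Proof of Theorem 8.** Take $\Delta\le c_0/8$. Apply Lemma 9 with $\epsilon=8\Delta/c_0$ and $J=\lfloor\min\{K,\epsilon^{2-1/\xi_*}\}\rfloor$, so that $\delta\ge2\Delta$.

Group 1 has one arm, with reward function $\vartheta\mapsto\vartheta$ and parameter $p+\delta/2$. Every other group has the arms $f_1,\dots,f_J$ and parameter $\vartheta_0$. Rewards are Bernoulli. Use $J$ phases of length $n=\lfloor T/J\rfloor$. Phase $j$ offers group 1 and arm $j$ of every other group, and leftover rounds use the last menu. This environment is $\Delta$-separated. Denote its law by $\mathbb P_0$.

Fix $m\ge2$ and $j$, and obtain $\mathbb P_m$ by changing $\theta_m$ to $\vartheta_j$. Restrict both laws to the first $j$ phases. The event $E=\{N_{m,j}\ge n/2\}$ costs regret at least $n\delta/4$ under $\mathbb P_0$. Its complement costs at least as much under $\mathbb P_m$. The Bretagnolle–Huber inequality [21] and the hypothesis on the policy give
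$$\tfrac12e^{-\mathrm{KL}(\mathbb P_0,\mathbb P_m)}\le\mathbb P_0(E)+\mathbb P_m(E^c)\le\frac{8T^{3/4}}{n\delta}.$$
For large $T$, the divergence is therefore at least $\frac15\log T$. Inequality (4) still holds, and summing it over $j$ yields
$$\frac{5\epsilon^2}3\sum_{k=1}^J\mathbb E_0N_{m,k}\ge\frac J5\log T.$$
Each of these plays costs at least $\Delta$. Summing over the $M-1$ groups proves the claim. ∎

## 6 Non-stationary Regional Bandits

We now let the parameters move as in [1, Section 6]. Regret is measured against the best available arm under the current parameters, and the horizon need not be known.

**Assumption 11.** *For a known $\tau>0$, we have $|\theta_m^{t+1}-\theta_m^t|\le1/\tau$ for all $m$ and $t$.*

Let $\beta=\gamma_2/(2\gamma_2+1)$. The bound on the regret per unit time of SW-UCB-g in [1, Theorem 14] has leading term $\tau^{-2\xi\beta}$. We show that the optimal order is $\tau^{-\beta}$. For the basic experiment in [1], where $\gamma_1=2$ and $\gamma_2=1/2$, this replaces $\tau^{-1/16}$ by $\tau^{-1/4}$.

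### 6.1 The Tracking Policy

The policy stores one number $z_g$ for each side $g$. It updates this number by a Robbins–Monro step [19] with an optimistic bias. On decreasing sides, replace the parameter by one minus itself, so that all reward functions increase. Extend each function to negative arguments by its value at $0$. Write $g(a)$ for the side of arm $a$, and set
$$\kappa=\Big(\frac{M\log(2M+2)}\tau\Big)^{\beta},\qquad\eta=\frac M{\tau\kappa}.$$

> **Algorithm 2: The tracking policy**
>
> Initialize $z_g=1$ for every side. In round $t$:
>
> 1. Play $a_t\in\arg\max_{a\in A_t}\mu_a(z_{g(a)})$, and let $I_t$ be this maximum.
> 2. For every side, set $z_g\leftarrow\min\{1,\ z_g+2/\tau+\eta(X_t-I_t+\kappa)\mathbf 1\{g=g(a_t)\}\}$.

### 6.2 Regret Analysis

**Theorem 12.** *Under Assumptions 1 and 11, the following statements hold.*

1. *For arbitrary menus and every $T$, Algorithm 2 satisfies $R(T)\le(5+4D_2)\kappa T+10\kappa\tau$.*
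2. *For $M\ge2$ there is a machine with a fixed menu such that, for every $\tau\ge M$ and every policy, some parameter path gives $\limsup_T R(T)/T\ge c(M/\tau)^\beta$.*
3. *For $M\ge1$ and $\tau\ge1$, a lower bound of $c\tau^{-\beta}$ holds even if the best means of distinct groups stay separated by a margin independent of $\tau$.*

The proof is in Appendix B. Parts 1 and 2 match up to a factor $O((\log M)^{1/3})$. Part 3 shows that the confusing-period condition [1, Assumption 13], read as a condition on distinct groups, cannot improve the exponent.

## 7 Conclusion

We have determined the minimax regret of regional bandits with changing arm sets, up to logarithmic factors. Both extreme cases tolerate arbitrary availability, while the intermediate model can lose a factor of $\sqrt M$. We have also found the optimal logarithmic regret in terms of the smallest gap, and the optimal exponent under drift.

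The menus in Theorem 6 do not react to the player, but they are chosen together with the parameters and revealed one at a time. We leave open whether announcing the whole sequence in advance restores the rate $\tilde O(\sqrt{MT})$.

## Appendix A: Proofs of Theorems 3 and 4

In a probing round, $U-v<\sigma<v-L$, while $l_t(a_t)\le L$ and $u_t(a_t)\ge v$. Hence
$$U-l_t(a_t)\le2\,(v-l_t(a_t))\le2w_t(a_t).\tag{5}$$
Any other round before the switch adds at most $1/T$ to $G$. If the confidence sets contain the true parameters, each increment of $G$ bounds the regret of its round.

For an arm $a$ of group $m$, let $d(a,\vartheta)=\mu_a(\vartheta)-\mu_a(\theta_m)$. Let $q_t(a)$ be the probability that round $t$ probes arm $a$, given the history before $A_t$ is drawn. Thus $q_t=0$ after the switch. Put $Q_t=\sum_{s\le t}q_s$. We write $a\in m$ when $a$ belongs to group $m$.

**Lemma 13.** *On an event $\mathcal E$ of probability at least $1-1/T$, the following holds for every group $m$ and every round $t$ before the switch. We have $\theta_m\in\mathcal C_{m,t}$, and each $\vartheta\in\mathcal C_{m,t}$ satisfies*
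$$V_{m,t}(\vartheta):=\sum_{s<t:\,a_s\in m}d(a_s,\vartheta)^2\le4\Lambda,\qquad\sum_{a\in m}Q_t(a)\,d(a,\vartheta)^2\le11\Lambda.$$

*Proof.* Fix $m$ and $\vartheta\in\mathcal G$, and consider the two processes
$$\tfrac12V_{m,t}(\vartheta)-\ell_{m,t}(\vartheta)+\ell_{m,t}(\theta_m),\qquad\tfrac12\sum_{a\in m}Q_{t-1}(a)d(a,\vartheta)^2-V_{m,t}(\vartheta).\tag{6}$$
Their exponentials are supermartingales. For the first, a play of group $m$ gives the increment $2d\,(X_s-\mu(a_s))-d^2/2$ with $d=d(a_s,\vartheta)$, and Hoeffding's lemma applies. For the second, use $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$ for $Y\in[0,1]$.

By Ville's inequality and a union bound, with probability at least $1-1/T$ all these processes stay below $\Lambda-3$. Rounding $\vartheta$ to the grid changes either expression in (6) by at most $3$. Both are therefore at most $\Lambda$ for every $\vartheta\in[0,1]$.

The first bound gives $\ell_{m,t}(\theta_m)\le\ell_{m,t}(\vartheta)+\Lambda$ for all $\vartheta$, so $\theta_m$ is never removed. Every $\vartheta\in\mathcal C_{m,t}$ then satisfies $\ell_{m,t}(\vartheta)\le\ell_{m,t}(\theta_m)+\Lambda$, and hence $V_{m,t}(\vartheta)\le4\Lambda$. The second bound gives $\sum_{a\in m}Q_{t-1}(a)d(a,\vartheta)^2\le10\Lambda$. Including round $t$ adds at most $1$. ∎

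**Lemma 14.** *On $\mathcal E$, for every $0<\epsilon\le1$, the number of probing rounds with $w_t(a_t)\ge\epsilon$ is at most $CM\Lambda\min\{K\epsilon^{-2},\epsilon^{-1/\xi_*}\}$.*

*Proof.* Fix a group $m$. For each such round in that group, choose $\vartheta^{(t)}\in\mathcal C_{m,t}$ with $|d(a_t,\vartheta^{(t)})|\ge\epsilon/2$. By Lemma 13, arm $a_t$ has been played at most $16\Lambda/\epsilon^2$ times before. This proves the first bound.

For the second, discard the group's first $n_0=\lceil\Lambda\epsilon^{-1/\xi_*}\rceil$ plays. Afterwards, $n_0D_1^2|\vartheta^{(t)}-\theta_m|^{2\gamma_1}\le4\Lambda$. All remaining points $\vartheta^{(t)}$ thus lie in an interval of length $C\epsilon^{1/(2\gamma_1\xi_*)}$. By (1), this interval is covered by $C\epsilon^{2-1/\xi_*}$ cells of length $(\epsilon/(4D_2))^{1/\gamma_2}$.

If $s<t$ and $\vartheta^{(s)},\vartheta^{(t)}$ share a cell, then $|d(a_s,\vartheta^{(t)})|\ge\epsilon/4$. By Lemma 13, each cell accounts for at most $1+64\Lambda/\epsilon^2$ rounds. Sum over the cells and groups. ∎

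**Proof of Theorem 3.** On $\mathcal E$, (5) shows that a probing round with positive regret has width at least $\Delta/2$. Apply Lemma 14 to the width ranges $[2^i\Delta/2,\,2^i\Delta)$ for $i\ge0$. Since $1/\xi_*>2$, the resulting regret bounds decrease geometrically, and their sum is at most $CM\Lambda\min\{K/\Delta,\Delta^{1-1/\xi_*}\}$. The other rounds and the event $\mathcal E^c$ contribute at most $2$. ∎

The next lemma is where the rounding and the random choice of witness are used.

**Lemma 15.** *In an $S$-regular environment, $\ \mathbb E\sum_{t\text{ probing}}w_t(a_t)\le C\sqrt{SMT}\log^2T$.*

*Proof.* Fix a realized history and any menu $A$. Let $\pi_t(a\mid A)$ be the probability that the policy would probe $a$ if it were shown $A$ in round $t$.

The intervals $[L,U]$ computed for $A$ are nested in time. At most $\lceil\log_2T\rceil$ values of $\sigma$ occur. For each of them, all levels $v$ are multiples of $\sigma$ in one interval of length at most $4\sigma$. Thus $A$ uses at most $5\lceil\log_2T\rceil$ levels.

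For a fixed level $v$, the set $\{a\in W(A,v):u_t(a)\ge v\}$ only shrinks. Its $i$th longest-surviving member is selected with probability at most $1/i$ whenever that level is used. Therefore
$$\sum_a\max_t\pi_t(a\mid A)\le H:=5\lceil\log_2T\rceil(1+\log2M).$$
Regularity gives $q_t(a)\le S\sum_AP(A)\pi_t(a\mid A)$. With $\bar q(a)=\max_tq_t(a)$, it follows that $\sum_a\bar q(a)\le SH$.

For each arm, with the convention $0/0=0$,
$$\sum_t\frac{q_t(a)^2}{Q_t(a)}\le\int_0^{T\bar q(a)}\min\{1,\bar q(a)/y\}\,dy=\bar q(a)(1+\log T).$$
By monotonicity, every arm of group $m$ attains its upper and lower bounds at the same two extreme points of $\mathcal C_{m,t}$. Applying Lemma 13 to these points gives $\sum_aQ_t(a)w_t(a)^2\le44M\Lambda$ on $\mathcal E$. On that event, the Cauchy–Schwarz inequality yields
$$\sum_{t,a}q_t(a)w_t(a)\le\Big(\sum_{t,a}\frac{q_t(a)^2}{Q_t(a)}\Big)^{1/2}\Big(\sum_{t,a}Q_t(a)w_t(a)^2\Big)^{1/2}\le\sqrt{44\,SH(1+\log T)\,MT\Lambda}.$$
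The expectation of the left side is the quantity in the lemma. The event $\mathcal E^c$ adds at most $1$. ∎

**Lemma 16.** *For arbitrary menus, and conditionally on the history at the switch, the fallback rule has regret at most $CM\sqrt T\Lambda$.*

*Proof.* Let $p_t$ be its distribution over arms in round $t$, and put
$$e_t=\sum_ap_t(a)(\hat\mu(a)-\mu(a))^2.$$
For predictions and outcomes in $[0,1]$, the exponentially weighted average with rate $1/2$ has cumulative squared loss at most $2\log|\mathcal G|$ above that of the best of $|\mathcal G|$ experts [22, Section 3.3]. Apply this to each group, and compare with the rounded true parameter. Taking expectations gives
$$\mathbb E\sum_te_t\le2M\log|\mathcal G|+2\le2M\Lambda.$$

Let $V^*$ be the best available mean. The regret of the round equals
$$(V^*-\hat V)+\sum_ap_t(a)(\hat V-\hat\mu(a))+\sum_ap_t(a)(\hat\mu(a)-\mu(a)).$$

If $V^*-\hat V\ge\epsilon_0$, choose $i$ with $\epsilon_i\le V^*-\hat V<2\epsilon_i$. By Proposition 2, some $a\in W(A_t,\hat V+\epsilon_i)$ has $\mu(a)\ge\hat V+\epsilon_i$. Then (2) gives $e_t\ge\epsilon_i/\sqrt T$. In all cases, the first term is thus at most $\epsilon_0+2\sqrt Te_t$.

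Each assignment in (2) contributes at most $1/\sqrt T$ to the second term, and there are at most $CM\log T$ assignments. The third term is at most $\sqrt{e_t}\le\sqrt Te_t+1/\sqrt T$. Summing over the rounds proves the claim. ∎

**Proof of Theorem 4.** Let $G$ denote the final value of the counter. A switch requires $G>B$. Lemmas 13 and 16 and Markov's inequality give
$$R(T)\le\mathbb EG+1+CB\Pr(G>B)\le1+C\,\mathbb EG.$$
We have three bounds on $\mathbb EG$.

- By construction, $G\le B+1\le CM\sqrt T\log T$.
- By (5) and Lemma 15, $\mathbb EG\le C\sqrt{SMT}\log^2T$.
- By (5) and Lemma 14,
$$\mathbb EG\le2+2\int_0^1\min\{T,\ CM\Lambda K\epsilon^{-2},\ CM\Lambda\epsilon^{-1/\xi_*}\}\,d\epsilon\le C\min\big\{\sqrt{MKT\Lambda},\ (M\Lambda)^{\xi_*}T^{1-\xi_*}\big\}.$$

Their minimum is at most $C\sqrt{MT\rho}\log^2T$. ∎

## Appendix B: Proof of Theorem 12

**Part 1.** We may assume $\kappa\le1$. Let $Z_{g,t}$ be the parameter of side $g$ minus $z_g$ at the start of round $t$. Put $Z_t^*=\max_g(Z_{g,t})_+$, and define
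$$\lambda=\frac\kappa{4\eta},\qquad\psi(x)=e^{\lambda x_+}-1-\lambda x_+,\qquad\Psi_t=\sum_g\psi(Z_{g,t}).$$

Condition on the history and the selected arm. For its side, write $Z=Z_{g,t}$ and $Y=Z-\eta(X_t-I_t+\kappa)$, so that $|Y-Z|\le2\eta$. If $Z>0$, monotonicity gives $\mathbb E[Y-Z]\le-\eta\kappa$. If $Z\le0$, then $\psi'(Z)=0$. In both cases, Taylor's formula gives
$$\mathbb E\psi(Y)\le\psi(Z)-\frac{\kappa^2}4(e^{\lambda Z_+}-1)+\frac{\kappa^2}8e^{\kappa/2}e^{\lambda Z_+}\le\psi(Z)+\frac{\kappa^2}4.$$

For the other sides, set $Y=Z_{g,t}$. Every side then satisfies $Z_{g,t+1}\le\max\{0,Y-1/\tau\}$. Since $\psi'\ge\lambda\psi$, we have $\psi(Y-1/\tau)\le e^{-\lambda/\tau}\psi(Y)$. Hence
$$\mathbb E\Psi_{t+1}\le e^{-\lambda/\tau}(\mathbb E\Psi_t+\kappa^2/4).$$
As $\Psi_1=0$, this gives $\mathbb E\Psi_t\le\kappa^2\tau/(4\lambda)=M$. Jensen's inequality and the bound $\psi(x)\ge e^{\lambda x}/2-1$ now yield
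$$\mathbb EZ_t^*\le\lambda^{-1}\log(2M+2)=4\kappa^{1/\gamma_2}.$$

The best available mean is at most $I_t+D_2(Z_t^*)^{\gamma_2}$. In expectation, it therefore exceeds $I_t$ by at most $4D_2\kappa$.

It remains to compare $I_t$ with $X_t$. Sum the updates over all rounds and sides. The cap at $1$ only decreases $z_g$, and the final values satisfy $z_g\ge-Z_{T+1}^*$. Thus
$$\eta\sum_{t\le T}(I_t-X_t)\le\eta\kappa T+2M\big(1+Z_{T+1}^*+2T/\tau\big).$$
Since $M/\eta=\tau\kappa$ and $\mathbb EZ_{T+1}^*\le4$, we obtain $\mathbb E\sum_t(I_t-X_t)\le5\kappa T+10\kappa\tau$. Adding the two estimates proves Part 1.

**Part 2.** Give each group one Bernoulli arm with reward function $(1+\vartheta+\vartheta^{\gamma_2})/4$. Let $h=c_1(M/\tau)^{1/(2\gamma_2+1)}$ and $n=\lceil h\tau\rceil$, where $c_1$ is a small constant.

Divide time into blocks of $3n$ rounds, and choose one group independently and uniformly in each block. Its parameter rises linearly from $0$ to $h$ in $n$ rounds, stays there for $n$ rounds, and returns to $0$ in $n$ rounds. The other parameters stay at $0$. In the middle third, the chosen group has an advantage between $h^{\gamma_2}/4$ and $h^{\gamma_2}/2$.

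Condition on the past, and compare the first $2n$ rounds of the block with the law under which no parameter moves. The average divergence from that reference law is at most
$$\frac{8nh^{2\gamma_2}}{3M}\le\frac83\big(c_1^{2\gamma_2+1}+c_1^{2\gamma_2}\big)\le\frac18$$
for small $c_1$. Lemma 10, applied to the middle third, gives expected regret at least $nh^{\gamma_2}/16$ per block. By the reverse Fatou lemma, some fixed path has $\limsup_TR(T)/T\ge h^{\gamma_2}/48\ge c(M/\tau)^\beta$.

**Part 3.** Let $F(x)=(x+\operatorname{sgn}(x)|x|^{\gamma_2})/4$. Give group 1 two Bernoulli arms with reward functions $1/2\pm F(\vartheta-1/2)$. Give every other group one arm with reward function $\vartheta\mapsto\vartheta$, and assign these groups distinct constant parameters below $1/4$. Assumption 1 holds. The best mean of group 1 is always at least $1/2$, so the groups stay separated.

Use the blocks of Part 2 with $h=c_1\tau^{-1/(2\gamma_2+1)}$. In each block, move $\theta_1$ from $1/2$ to $1/2+h$ or $1/2-h$ with equal probability, and then back. For small $c_1$, both means stay in $[1/4,3/4]$. Over the first $2n$ rounds, each alternative has divergence at most $\frac83nh^{2\gamma_2}\le1/8$ from the reference law with $\theta_1=1/2$. Lemma 10 with $r=2$ completes the proof as in Part 2. ∎

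## References

[1] Z. Wang, R. Zhou and C. Shen. Regional multi-armed bandits. *AISTATS*, 2018. arXiv:1802.07917.

[2] O. Atan, C. Tekin and M. van der Schaar. Global bandits. arXiv:1503.08370.

[3] A. Mersereau, P. Rusmevichientong and J. Tsitsiklis. A structured multiarmed bandit problem and the greedy policy. *IEEE Transactions on Automatic Control*, 2009.

[4] R. Singh, F. Liu, Y. Sun and N. Shroff. Multi-armed bandits with dependent arms. *Machine Learning*, 113:45–71, 2024.

[5] R. Kleinberg, A. Niculescu-Mizil and Y. Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 2010.

[6] A. Agarwal, M. Dudík, S. Kale, J. Langford and R. Schapire. Contextual bandit learning with predictable rewards. *AISTATS*, 2012.

[7] D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

[8] D. Foster, A. Rakhlin, D. Simchi-Levi and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. arXiv:2010.03104.

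[9] D. Helmbold, N. Littlestone and P. Long. Apple tasting. *Information and Computation*, 2000.

[10] Y. Li, Y. Wang and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*, 2019.

[11] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

[12] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

[13] T. Xie, D. Foster, Y. Bai, N. Jiang and S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

[14] N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

[15] N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis with adaptive adversaries. *FOCS*, 2021.

[16] O. Besbes, Y. Gur and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*, 2014.

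[17] A. G. Manegueu, A. Carpentier and Y. Yu. Generalized non-stationary bandits. arXiv:2102.00725.

[18] J. Suk. Adaptive smooth non-stationary bandits. arXiv:2407.08654.

[19] H. Robbins and S. Monro. A stochastic approximation method. *Annals of Mathematical Statistics*, 1951.

[20] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[21] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[22] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
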